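# UNDIRECTED ECHO STATE NETWORKS WITH SIGMOID NODES CAN HAVE POLYNOMIAL MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear echo-state network with symmetric connectivity needs a signal-to-noise ratio exponential in $\tau$ to recall its last $\tau$ inputs. This article shows that the obstruction disappears with sigmoid nodes such as $\tanh$. We construct a symmetric matrix $W$ with $\|W\|<1$ for which linear readouts return the last $\tau$ terms of every input sequence in $[-1,1]$, at all times. The size, the weights and the inverse noise level are polynomial in $\tau$ and in the inverse accuracy. For sigmoids that are linear near the origin and leave linearity at a polynomial rate, we deduce that every contractive directed network is simulated by an undirected one, with polynomial overhead and polynomial latency. The matrices are designed rather than random.

*Index Terms*— Neural networks, ESN, symmetric connectivity, short-term memory.

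## 1. INTRODUCTION

An echo-state network (ESN) [1, 2] keeps its past inputs in the state of a fixed recurrent network, from which a trained linear readout extracts them. In their analysis of noisy linear ESNs, Couillet, Wainrib, Sevi and Tiomoko Ali [3, 4] found that undirected networks do far worse than directed ones on delay tasks. They left nonlinear nodes for future work, expecting the linear theory to remain a useful guide. Simulations of random nonlinear reservoirs also favour directed graphs [5].

In the linear case the gap is exponential, and no design of the symmetric matrix removes it. It comes from the ill-conditioning of real Krylov matrices [6], and Ran-Milo et al. proved it for real diagonal state space models [7]. There is reason to fear the same of nonlinear networks. Symmetry sends every signal back towards its source. The stability condition $\|W\|<1$ forbids amplification and rules out an internal clock.

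The known constructions do not settle the matter. The universality theorem of [8] uses directed connections and ignores noise. A feed-forward chain can be made symmetric by giving its layers geometrically decreasing weights [9, 10], but for a delay line this costs an exponential in the delay. Symmetric Hopfield networks simulate directed ones [11, 12], but they run from a prescribed initial state and rely on multistability, which $\|W\|<1$ excludes.

We prove that nonlinear undirected ESNs perform delay tasks at polynomial cost, with no assumption on the input beyond boundedness. The main step builds a network that derives a time reference from the input itself, losing only a constant factor each time the time scale doubles. For a narrower class of sigmoids, we then show that directed and undirected contractive networks have the same power, up to polynomial overhead and latency.

## 2. MAIN RESULTS

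### 2.1. Setting

We use the nonlinear model proposed at the end of [3], with a bias $b\in\mathbb R^n$:
$$x_{t+1}=S(Wx_t+mu_{t+1}+b+\eta\varepsilon_{t+1}),\qquad t\in\mathbb Z. \tag{1}$$
Here $u_t\in[-1,1]$, the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent, and the $1$-Lipschitz function $S$ acts entrywise. The network is *undirected* if $W=W^{\mathsf T}$. It has *cost at most* $R$ if
$$n\le R,\qquad \|m\|\le R,\qquad \|b\|\le R,\qquad \|W\|\le 1-1/R .$$
The update is then a contraction, and $x_t$ denotes the solution started in the infinite past. As in [3], the training error for a target $r\in\mathbb R^T$ is
$$E_\eta(u,r)=\min_\omega\frac1T\|r-X^{\mathsf T}\omega\|^2,\qquad X=[x_0,\dots,x_{T-1}].$$

### 2.2. Linear nodes

The following bound, a variant of those in [6, 7], is our point of comparison.

**Proposition 1 (Linear obstruction)** *Let $S(x)=x$, $W=W^{\mathsf T}$, $\|W\|<1$ and $\eta>0$. Let $\tau$ be even and the $u_t$ independent uniform signs. If there are readouts with $\mathbb E|\omega_k^{\mathsf T}x_t-u_{t-k}|^2\le1/4$ for all $0\le k<\tau$, then, whatever $n$,*
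$$\|m\|/\eta\ \ge\ e^{\tau/8}/(5\sqrt\tau).$$

**Proof.** Let $K_{kj}=\omega_k^{\mathsf T}W^jm$ for $0\le j,k<\tau$. The hypothesis gives $\|K-I\|_F\le\sqrt\tau/2$ and $\|\omega_k\|\le1/(2\eta)$.

The monomial $x^j$ is the expected Chebyshev polynomial of degree $|N_j|$, where $N_j$ is a sum of $j$ random signs. By Hoeffding's inequality, it is within $2e^{-\tau/8}$ on $[-1,1]$ of a polynomial of degree below $\tau/2$. So $K$ is entrywise within $e^{-\tau/8}\|m\|/\eta$ of a matrix of rank at most $\tau/2$. Hence $\sqrt{\tau/2}\le\sqrt\tau/2+\tau e^{-\tau/8}\|m\|/\eta$. ∎

By contrast, the formula of [3, Corollary 1] for directed orthogonal networks only calls for $\|m\|^2/\eta^2$ of order $\tau$.

### 2.3. Sigmoid nodes

**Assumption 1 (Sigmoid)** *$S:\mathbb R\to[-1,1]$ is nondecreasing and $1$-Lipschitz. For some $C_S\ge1$, $|S(x)-x|\le C_Sx^2$ and $|S(x)-\operatorname{sign}x|\le C_S/|x|$.*

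This covers $\tanh$ and the saturated linear function $\max(-1,\min(x,1))$.

**Theorem 1 (Undirected delay line)** *Let Assumption 1 hold. There is a constant $C$, depending only on $S$, with the following property. For all $\tau\ge1$ and $\delta\in(0,\frac12]$, there are $R\le(\tau/\delta)^C$, an undirected network of cost at most $R$, and vectors $\omega_0,\dots,\omega_{\tau-1}$ of norm at most $R$, such that*
$$\mathbb E\,|\omega_k^{\mathsf T}x_t-u_{t-k}|^2\le\delta^2$$
*for every $u\in[-1,1]^{\mathbb Z}$, $t\in\mathbb Z$, $0\le k<\tau$ and $0\le\eta\le1/R$.*

At fixed accuracy and noise $1/R$, cost $R$ thus buys a memory of $R^{\Omega(1)}$ steps, against $O(\log R)$ with linear nodes. Only the exponent can be improved, since Jaeger's capacity bound [2] forces $n\ge(1-\delta^2)\tau$ for any network.

The core of the proof is the next statement.

**Proposition 2 (Polynomial separation)** *Let Assumption 1 hold, $\eta=0$ and $H\ge2$. There is an undirected network of cost at most $H^C$, with $C$ depending only on $S$, that has the following property. If two $\pm1$ input sequences agree up to time $0$ and differ somewhere in $[1,\ell]$, with $\ell\le H$, then $\|x_\ell-x'_\ell\|\ge H^{-C}$.*

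**Sketch of Proof.** A difference between two signals at time scale $L$ is handed to a slower signal. If neither signal is nearly a shift of the other, a pattern detector does this at scale $2L$ and constant cost. Otherwise their common past is nearly periodic. The time elapsed since an earlier break of periodicity then serves as a clock, and we reach a scale $qL$ at a cost polynomial in $q$. These costs multiply to a polynomial in $H$.

For Theorem 1, a hash of the separating state is the address at which the current input is stored. An address may be reused. By Proposition 2, however, the input words read between its visits commute, so the overwritten inputs follow from periodicity. Complete proofs are in Section 4.

The use of breaks of periodicity as markers goes back to Krieger [13] and Robson [14]. The hashing is that of Karp and Rabin [15].

Taking $\omega=\sum_k\beta_k\omega_k$ gives a bound on training performance.

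**Corollary 1 (Training MSE)** *For the network of Theorem 1, all $\eta\le1/R$, $T$, $u$, $r$ and $\beta\in\mathbb R^\tau$,*
$$\big(\mathbb E\,E_\eta(u,r)\big)^{1/2}\le\Big(\frac1T\sum_{t=0}^{T-1}\Big|r_t-\sum_{k<\tau}\beta_ku_{t-k}\Big|^2\Big)^{1/2}+\delta\|\beta\|_1 .$$

The network depends on neither $T$ nor the task. A linear directed network with cost and readout norm at most $R_0$ has impulse response $|\beta_k|\le R_0^2(1-1/R_0)^k$. So one undirected $\tanh$ network of polynomial cost reproduces all these filters, to any inverse polynomial accuracy and with no latency.

### 2.4. Simulation of nonlinear directed networks

**Assumption 2 (Linear range)** *For some $\theta\in(0,1]$ and $C_0\ge1$, $S(x)=x$ on $[-\theta,\theta]$, and $(|S(x)|-\theta)_+^{C_0}\le C_0|x-S(x)|$ for all $x$.*

The saturated linear function qualifies. So do $C^2$ sigmoids arbitrarily close to $\tanh$: continue the identity beyond a small $\theta$ by $\theta+(1-\theta)\tanh\frac{x-\theta}{1-\theta}$, and extend oddly. The function $\tanh$ itself does not qualify, but it may be the activation of the simulated network.

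**Theorem 2 (Directed to undirected)** *Let $S$ satisfy Assumptions 1 and 2, and let $\delta\in(0,\frac12]$. Let $\tilde x_t$ be the state of any noiseless network of cost at most $R$, with any $1$-Lipschitz activation $\tilde S$ such that $\tilde S(0)=0$. Let $\|\tilde\omega\|\le R$.*

*Then there are $R'\le(R/\delta)^C$, an undirected network with activation $S$ and cost at most $R'$, a readout $\|\omega\|\le R'$ and a latency $\ell\le R'$ such that*
$$\mathbb E\,|\omega^{\mathsf T}x_{t+\ell}-\tilde\omega^{\mathsf T}\tilde x_t|^2\le\delta^2$$
*for every $u\in[-1,1]^{\mathbb Z}$, $t\in\mathbb Z$ and $0\le\eta\le1/R'$. The constant $C$ depends only on $S$.*

**Sketch of Proof.** Over a finite window, the directed trajectory minimizes a convex function, obtained by a device of Fitzpatrick [16]. Symmetric networks minimize convex quadratics on a box (see, e.g., [17]). Theorem 1 lets us hold each input window while a subnetwork solves its problem, and fetch the answer at the right time.

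## 3. CONCLUDING REMARKS

Symmetry alone does not cause the poor memory observed in [3]. With sigmoid nodes, a decreasing sequence of population sizes gives the graph a direction, and the input supplies the timing. Linear and nonlinear reservoirs can therefore rank classes of connectivity matrices very differently.

The results have limits. The exponents are large and we have not optimized them. Nothing is claimed about Wigner matrices. The norm of $m$ is polynomial rather than one, a freedom that Proposition 1 also grants to linear networks. We do not know whether Theorem 2 holds for $S=\tanh$, or whether its latency can be removed.

## 4. APPENDIX: PROOFS

Assumption 1 is in force. "Polynomial" refers to the parameters of the statement being proved, with constants depending only on $S$. Noise moves $x_t$ by at most $\eta\sum_k\|W\|^k\|\varepsilon_{t-k}\|$, whose root mean square is at most $\eta\sqrt n/(1-\|W\|)$. It therefore suffices to treat $\eta=0$ with accuracy $\delta/2$, and then to enlarge the cost bound polynomially. From now on $\eta=0$.

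**Lemma 1 (Scalar maps)** *Let $\Lambda\ge1$, $0<\rho\le1$, and let $\chi$ be $\Lambda$-Lipschitz and constant on each side of $[-\Lambda,\Lambda]$. Then $\chi$ is within $\rho$, on all of $\mathbb R$, of a sum $c_0+\sum_jc_jS(G(x-x_j))$ whose length and parameters are polynomial in $\Lambda/\rho$. This remains true if each argument of $S$ is perturbed by at most $1$.*

**Proof.** On a grid $(x_j)$ of mesh $h$ covering $[-\Lambda,\Lambda]$, the staircase
$$\chi(x_0)+\sum_{j\ge1}\big(\chi(x_j)-\chi(x_{j-1})\big)\frac{1+\operatorname{sign}(x-x_j)}2$$
is within $\Lambda h$ of $\chi$. Replace the sign by $S(G\,\cdot)$. At most two terms have $|x-x_j|<h$, and each changes by at most $\Lambda h$. Every other term changes by at most $\Lambda hC_S/(Gh-1)$. Choose $h$, then $G$. ∎

### 4.1. Cascades

A *cascade* is a finite acyclic graph of *units*, all reachable from one root. The root is driven by $h(t)=a_{t+1}$, where $a$ is a $\pm1$ input. Any other unit $v$ is driven by $h_v(t)=b_v+\sum_{w\to v}A_{vw}z_w(t)$. A unit is either a *neuron*, or an *integrator* with time constant $\mu_v\ge1$. These obey, respectively,
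$$z_v(t+1)=S\big(h_v(t)+e_v(t)\big),\qquad z_v(t+1)=\Big(1-\frac1{\mu_v}\Big)z_v(t)+\frac{h_v(t)+e_v(t)}{\mu_v}.$$
Each unit has an integer *gain* $g_v\ge\max(1,|b_v|+\sum_w|A_{vw}|)$. A bounded trajectory on $\mathbb Z$ is *admissible* if its disturbances satisfy $|e_v(t)|\le1/g_v$. The *weight* $\Sigma$ of the cascade is the sum, over directed paths starting at the root, of $\prod_{v\in\text{path}}16g_v^3$. Time constants do not enter this product.

The next lemma refines the scaling argument of [9, 10].

**Lemma 2 (Symmetrization)** *Suppose all admissible trajectories take values in $[-3,3]$. Then there is an undirected network whose state, for each input $a$, consists of copies of the numbers $\sigma_vz_v(t)$ for some admissible trajectory $z$. Its cost and the constants $1/\sigma_v$ are polynomial in $\Sigma$ and $\max_v\mu_v$.*

**Proof.** Starting from the sinks, define
$$\kappa_w=16g_w\Big(1+\sum_{v:\,w\to v}g_v^2\kappa_v\Big).$$
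Then $g_w^2\kappa_w$ is the path sum from $w$, so $\kappa_w\le\Sigma$. Represent unit $v$ by $p_v$ nodes. For a neuron take $p_v=\kappa_v$ and $\mu_v=1$. For an integrator take $p_v=\lceil\kappa_v\mu_v(18C_Sg_v\mu_v)^2\rceil$. In both cases set $\sigma_v=(\kappa_v\mu_v/p_v)^{1/2}$.

All entries of $W$ within population $v$ equal $(1-1/\mu_v)/p_v$. For $w\to v$, all entries between the two populations, in both directions, equal $\sigma_vA_{vw}/(\mu_v\sigma_wp_w)$. Biases and the input enter population $v$ multiplied by $\sigma_v/\mu_v$.

*Norm.* $W$ annihilates the vectors with zero sum on each population. For a vector $x$ equal to $\sigma_vz_v$ on population $v$,
$$\|x\|^2=\sum_v\kappa_v\mu_vz_v^2,\qquad x^{\mathsf T}Wx=\sum_v\kappa_v(\mu_v-1)z_v^2+2\sum_{w\to v}\kappa_vA_{vw}z_vz_w .$$
Since $2|z_vz_w|\le z_v^2/(4g_v)+4g_vz_w^2$, the last term is at most $\frac12\sum_v\kappa_vz_v^2$ in absolute value. Thus $\|W\|\le1-1/(2\max_v\mu_v)$.

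*Dynamics.* Start the network on the undisturbed trajectory at a remote time, and suppose its trajectory is admissible up to time $t$. The backward connections give unit $w$ the disturbance $\sum_{v:\,w\to v}(\kappa_v/\kappa_w)A_{vw}z_v(t)$, of size at most $3/(16g_w)$. For a neuron this is the only disturbance.

For an integrator, the value $\zeta$ prescribed by this disturbance satisfies $|\zeta|\le3$. The network produces $S(\sigma_w\zeta)/\sigma_w$ instead. This amounts to a further disturbance of at most $9C_S\sigma_w\mu_w\le1/(2g_w)$.

So admissibility persists. Let the starting time tend to $-\infty$. ∎

### 4.2. Proof of Proposition 2

Fix $\gamma=10^{-4}$, $c=\gamma/64$, and an integer $B\ge200$ with $128e^{-(B-70)/128}\le c$. Write
$$\mathcal I_\mu[f](t)=\frac1\mu\sum_{k\ge0}(1-1/\mu)^kf(t-k).$$
Let $\chi_{\alpha,\beta}$ equal $0$ below $\alpha$, equal $1$ above $\beta$, and be affine in between.

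A signal $y$ is *slow at scale* $L\in\mathbb N$ if $|y|\le2$ and $|y(t+1)-y(t)|\le4/L$. Its *window* at time $t$ is $(y(t-k))_{0\le k\le BL}$. Windows are compared in the maximum norm.

**Lemma 3 (Detectors)** *To a unit that is slow at scale $L$ one can attach further units, and finitely many affine functions of them, called detectors, with the following property. For every $1$-Lipschitz function $F$ from windows to $[0,4]$, some detector is, at each time $t+1$, within $\gamma/4$ of the value of $F$ on the window at time $t$. This holds on all admissible trajectories. The numbers of units and detectors, the gains and the coefficients are bounded independently of $L$.*

**Proof.** The samples $y(t-d_i)$, with $d_i=\lfloor iBL/J\rfloor$ and $0\le i\le J$, give the window to within $4B/J$ by piecewise constant interpolation.

To obtain a delay $d$ with $k\le d\le BL$, use a chain of $k$ integrators with time constant $d/k$, as in [18]. Its output is $\mathbb E\,y(t-N)$, where $N$ has mean $d$ and variance at most $d^2/k$. The error is at most $4B/\sqrt k$, plus $k/g$ from disturbances if the gains equal $g$. For $d<k$, use $d$ integrators with time constant $1$.

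Through the interpolation, $F$ becomes a $1$-Lipschitz function $[-3,3]^{J+1}\to[0,4]$. This class has a finite $\gamma/20$-net. By Cybenko's theorem [19], every continuous function on a cube is a uniform limit of one-hidden-layer networks with a continuous sigmoid. Approximate each member of the net to within $\gamma/20$. Large enough constants $J$, $k$ and gains complete the proof. ∎

**The cascade.** Let $\Theta$ be the least power of two with $\Theta\ge8H$. We build a tree whose *vertices* are integrators. The *scale* of a vertex is its time constant. The root has scale $1$ and gain $10$. Vertices of scale at least $\Theta$ are leaves.

To a vertex $y$ of scale $L<\Theta$ we attach its detectors. We write $f(t)$ for the value of detector $f$ at time $t+1$. The vertex has children of two types, described by their ideal values.

*Type A.* For each detector $f$ there is a child $\mathcal I_{2L}[1-2\chi_{\gamma/4,3\gamma/4}(f)]$. Its *ratio* is $q=2$.

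*Type B.* Let $q$ be a power of two with $128\le q\le q_*=\max(128,\Theta/L)$, and put $\iota_q=c^4/(40q(6q)^3)$. For each such $q$, each pair of detectors $f,\tilde f$, and each multiple $\beta$ of $\iota_q$ in $[0,c]$, set
$$
\begin{aligned}
P&=1-\chi_{2\gamma,3\gamma}(f), & Q&=1-\chi_{5\gamma,6\gamma}(\tilde f),\\
V&=q\,\mathcal I_{qL}[Q], & \Gamma&=\chi_{\beta-\iota_q,\beta}(V)-\chi_{2c,3c}(V),\\
\Pi&=\chi_{1,2}(P+\Gamma), & Y&=q\,\mathcal I_{qL}[\Pi],\\
Z&=2\chi_{c,4c}(Y)-1. &&
\end{aligned}
$$
The child is $\mathcal I_{qL}[Z]$. Here $V$ acts as a clock and $\Gamma$ as a gate. The pulse $\Pi\le\min(P,\Gamma)$ is held by $Y$ and $Z$.

We realize the scalar maps by Lemma 1, and delay $P$ by two integrators of time constant $1$ to align it with $\Gamma$. A branch has boundedly many operations. Each is Lipschitz in the maximum norm, with a constant polynomial in $q$ and independent of $L$.

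So a number of units and gains polynomial in $q$ put each child within $1/(100q)$ of its ideal value, computed from the actual $f$ and $\tilde f$. The lag is $3$ steps for Type A and $8$ steps for Type B. Every vertex has a disturbed drive in $[-2,2]$, and is therefore slow at its scale. All units stay in $[-3,3]$, since the factors $q$ in $V$ and $Y$ go into the outgoing weights.

Let $\Sigma_L$ be the path sum from a vertex of scale $L$, without the factor of that vertex. Then $\Sigma_L=1$ at leaves. Otherwise $\Sigma_L\le\sum_qq^{C_1}\Sigma_{qL}$ for a constant $C_1$, where the sum runs over the ratios. All scales are at most $128\Theta$, and $\sum_q1/q\le1$. Downward induction gives $\Sigma_L\le(128\Theta/L)^{C_1+1}$. Lemma 2 thus yields an undirected network of cost polynomial in $H$.

**Two runs.** Take two inputs that agree up to time $0$ and differ at time $1$. Primes refer to the second run. The network is deterministic, so *all* its signals, disturbed as they are, agree exactly up to time $0$.

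Say that a vertex $y$ of scale $L$ *splits* if $|y(t_1)-y'(t_1)|\ge1$ for some $t_1\le10L$. Slowness forces $t_1\ge L/8$. The root splits.

**Lemma 4 (Change of scale)** *If a vertex of scale $L<\Theta$ splits, then either one of its children splits, or one of its children differs between the runs by at least $1/(40q_*)$ at some time $t\ge\Theta$.*

**Proof.** Let $I=[10L,17L]$. All times below are integers.

*Case 1: every window of $y$ at a time in $I$ is more than $\gamma$ away from every window of $y'$ at a time in $I$.*

Let $F$ be the distance to the first set of windows, truncated at $4$. Its detector satisfies $f\le\gamma/4$ and $f'\ge3\gamma/4$ on $I$. The ideal Type A child then differs by at least $2-4e^{-7/2}$ at time $17L$. Since $17L+3\le20L$, this child splits.

*Case 2: two such windows are within $\gamma$.*

After exchanging the runs if necessary, there is $d\in[0,7L]$ with
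$$|y'(s+d)-y(s)|\le\gamma\qquad\text{for }-(B-20)L\le s\le10L. \tag{2}$$
Put $t_2=t_1+d$ and $D(s)=y'(s)-y'(s-d)$. From (2) and the common past,
$$|D(s)|\le\gamma\quad\text{for }-(B-30)L\le s\le d,\qquad |D(t_2)|\ge1-\gamma. \tag{3}$$
By slowness, $d\ge L/5$. Define
$$M(t)=\max_{0\le k\le100L}|y(t-k)-y(t_1-k)|,\qquad M'(t)=\max_{0\le k\le100L}|y'(t-k)-y(t_1-k)| .$$
Both are $4/L$-Lipschitz, they agree for $t\le0$, and $M(t_1)=0$, $M'(t_2)\le\gamma$.

*Step 1: the match is isolated.* We claim that
$$-(B-40)L\le t\le60L\ \text{ and }\ M'(t)\le9\gamma\quad\Longrightarrow\quad|t-t_2|\le d/2. \tag{4}$$
Suppose instead that $p=|t-t_2|>d/2\ge L/10$. The last $100L$ steps of $y'$ before $t$ and before $t_2$ agree to within $10\gamma$. Hence $|D(s)-D(s-p)|\le20\gamma$ for $d\le s\le t_2$.

Step down from $t_2$ by $p$ until reaching a time at most $d$. This takes at most $100$ steps and ends in the range of (3). So $1-\gamma\le2001\gamma$, which is false.

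*Step 2: the detectors.* Choose $f$ to approximate $M(t)$ and $\tilde f$ to approximate $M(t-30L)$. In the second run they approximate $M'(t)$ and $M'(t-30L)$. Let $\nu=\lfloor\gamma L/4\rfloor$, so that $\nu+1\ge16cL$. The definitions and (4) give the following facts.

(a) $P=1$ on $[t_1-\nu,t_1]$.

(b) On $[0,60L]$, $P'$ vanishes outside $[t_1+d/2,\,25L]$.

(c) $P'(t)\le Q'(t+30L)$ for all $t$.

(d) $Q=Q'$ up to time $30L$, and both vanish on $[-(B-70)L,\,30L]$.

(e) $Q'=1$ on $30L+[t_2-\nu,t_2]\subset[0,60L]$.

*Step 3: the choice of ratio.* For a ratio $q$, let $\lambda=1-1/(qL)$ and $\alpha_q=V(t_1)$. By (d),
$$V(t)=V'(t)=\alpha_q\lambda^{t-t_1}\qquad(0\le t\le30L). \tag{5}$$
Also $\alpha_{128}\le c$, by (d) and the choice of $B$.

If $\alpha_{q_*}\le c$, take $q=q_*$ and $\beta=0$. We call this the *terminal* case.

Otherwise take $q$ with $\alpha_q\le c<\alpha_{2q}$. With $\lambda_2=1-1/(2qL)$ we have $\lambda_2^3\le\lambda$, so Hölder's inequality gives
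$$\alpha_{2q}\le\alpha_q^{1/4}\Big(\frac1L\sum_{k\ge0}\lambda_2^{k/3}\Big)^{3/4}\le\alpha_q^{1/4}(6q)^{3/4}.$$
Thus $\alpha_q\ge40q\,\iota_q$. Take $\beta\in(\alpha_q-\iota_q,\alpha_q]$, so that
$$\beta-\iota_q\ge\alpha_q\big(1-1/(20q)\big). \tag{6}$$

*Step 4: the pulse in the first run.* In both cases, (5) gives $V\in[\beta,2c]$ on $[t_1-\nu,t_1]$. By (a), $\Pi=1$ there. Since $\lambda^{qL}\ge1/4$, we get $Y\ge4c$, and so
$$Z=1\quad\text{on }[t_1,qL]. \tag{7}$$
Moreover $Z=Z'$ at negative times, and $Y'(0)\le V'(30L)\le c$ by (c).

*Step 5: the non-terminal case.* For $t_1+d/2\le t\le25L$, (5) and (6) give
$$V'(t)\le\alpha_qe^{-1/(10q)}\le\beta-\iota_q .$$
For $60L<t\le qL$, (e) gives $V'(t)\ge4c$. So $\Gamma'=0$ on both ranges. With (b), $\Pi'=0$ on $[0,qL]$, and therefore $Z'=-1$ there.

By (7), the ideal child differs at time $qL$ by at least $2(1-e^{-(1-10/q)})>1.1$. The actual child, of scale $qL$, splits.

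*Step 6: the terminal case.* By (b), $Z'=-1$ on $[0,t_1+d/2)$. With (7), $Z-Z'\ge0$ up to time $qL$, and $Z-Z'=2$ for at least $d/2\ge L/10$ steps.

The ideal child therefore differs at time $qL$ by at least $1/(20q)$. The actual child differs by at least $1/(40q)$ at time $qL+8\ge\Theta$. ∎

To finish the proof of Proposition 2, make the two inputs equal after time $\ell$. Shift time so that they first differ at time $1$; this does not increase $\ell$.

Apply Lemma 4 repeatedly from the root. We reach either the terminal case or a splitting leaf, for which $t_1\ge\Theta/8\ge H$. In both cases the network states differ by an inverse polynomial at some time $t\ge H\ge\ell$. Under a common input their distance does not increase, so the same bound holds at time $\ell$. ∎

### 4.3. Stacks of bounded depth

A *stack* has layers $j=1,\dots,d$ obeying
$$z^j_{t+1}=S\Big(\sum_{i\le j}A_{ji}z^i_t+m_ju_{t+1}+b_j\Big),$$
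where each $A_{jj}$ is symmetric with norm at most $1-1/R$. All dimensions and all other norms are at most $R$.

**Lemma 5 (Stacks)** *For bounded $d$, there is an undirected network of cost polynomial in $R/\rho$ whose nodes reproduce those of the stack to within $\rho$, for all inputs and times.*

**Proof.** Use $p_j=N^{d-j}$ copies of layer $j$. For $i\le j$, connect each copy of layer $j$ symmetrically to each copy of layer $i$ by $A_{ji}/p_i$. On vectors constant across copies, the blocks in orthonormal coordinates are $A_{ji}\sqrt{p_j/p_i}$, and $W$ vanishes on the orthogonal complement. So $\|W\|\le1-1/R+dR/\sqrt N$.

The backward connections add a vector of norm at most $dR^{3/2}/N$ to each drive. The largest deviation $\Delta_j$ of layer $j$ thus satisfies
$$\Delta_j\le R\Big(R\sum_{i<j}\Delta_i+dR^{3/2}/N\Big).$$
A polynomial $N$ suffices. ∎

Stacks can perform the two operations below, each in boundedly many layers. Bits can be produced to any inverse polynomial accuracy. The accuracies are fixed from the last layer backwards, so at bounded depth all weights remain polynomial. Signals are aligned in time by inserting copying layers.

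*Thresholds.* One node of large gain computes the sign of a quantity, provided it is an inverse polynomial away from zero and is known to within half that margin. This gives Boolean gates of polynomial fan-in, rounding away from ties, and the indicators of the values of an integer of polynomial range.

*Ages.* Let $\pi_t$ be a bit that has been computed correctly for the last $K\ge4$ steps. We can find the least $k<K$ with $\pi_{t-k}=1$, or learn that there is none. Use the node
$$z_{t+1}=S\big((1-1/K)z_t+G\pi_t\big).$$
Let $\phi_0=1$ and $\phi_{k+1}=S((1-1/K)\phi_k)$. Induction gives $\phi_k\ge(1-2/K)^k/(C_SK)$, and $\phi_k-\phi_{k+1}\ge\phi_k/K$. Up to an arbitrarily small inverse polynomial, $z_{t+1}$ equals $\phi_k$ if the age is $k$. If there was no pulse, it is at most $\phi_K$, by monotonicity. Thresholds separate these cases, whatever the earlier state.

### 4.4. Proof of Theorem 1

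We may assume $\tau\ge4$. Take the network of Proposition 2 with $H=2\tau$. Let $N$ be its size and $\Delta$ its separation. In this subsection $x_s$ is its state under a $\pm1$ input $a$. Let $\Phi_w$ be the $1$-Lipschitz map by which an input word $w$ acts on states.

**Decoding from labels.** Fix $t$. Suppose each time $s\in(t-2\tau,t]$ has a label $c_s$, from a set of polynomial size, that records $a_s$ and satisfies
$$c_s=c_{s'}\ \Longrightarrow\ \|x_s-x_{s'}\|\le\Delta/9. \tag{8}$$
For $s\in(t-\tau,t]$, the *gap* at $s$ is the least $g\in[1,\tau]$ with $c_{s-g}=c_s$, or $\infty$ if there is none. A finite gap has a *return word* $a_{s-g+1}\cdots a_s$.

Let $w,w'$ be return words of the same label, and let $x$ be a state with that label. By (8), each of $\Phi_w$ and $\Phi_{w'}$ moves $x$ by at most $2\Delta/9$. Hence
$$\|\Phi_{ww'}x-\Phi_{w'w}x\|\le8\Delta/9 .$$
The words $ww'$ and $w'w$ have the same length, at most $H$, so Proposition 2 forces $ww'=w'w$. Two nonempty words commute if and only if they are powers of the same primitive word [20]. Thus all return words of one label are powers of a single word.

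Say that a label *covers* $s\in(t-\tau,t]$ if:

1. its last occurrence $s^*$ up to time $t$ satisfies $s^*\ge s$;
2. all its occurrences in $(s,t]$ have finite gaps;
3. every common divisor of these gaps in $\{1,\dots,\tau\}$ divides $s^*-s$.

The label $c_s$ covers $s$, because its gaps in $(s,t]$ add up to $s^*-s$.

Conversely, any label covering $s$ records $a_s$. This is clear if $s^*=s$. Otherwise its return words tile an interval $(s_0,s^*]$, where $s_0\le s$ is an occurrence of the label. The length of their common root divides $s^*-s$. So $a_s=a_{s^*}$, by periodicity if $s>s_0$, and by equality of labels if $s=s_0$.

Hence $a_s=1$ exactly when a label recording $1$ covers $s$. The gaps are computed from the ages of the labels. Conditions 1–3 are Boolean formulas, of bounded depth and polynomial size, in the ages of the labels and of the pairs (label, gap). A stack of bounded depth therefore recovers $a_t,\dots,a_{t-\tau+1}$ from the stream of labels.

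**Producing the labels.** Let $\Lambda=9\sqrt N/\Delta$ and let $p>2\Lambda+1$ be a prime. We run one copy of the following construction for each of the $p^3$ *seeds*
$$\zeta\in\{-1+(2j-1)/p\}_{j=1}^p,\qquad o\in\{j/p\}_{j=0}^{p-1},\qquad z\in\{0,\dots,p-1\}.$$
Set
$$a_s=\operatorname{sign}(u_s-\zeta),\qquad \xi_{s,i}=\lfloor\Lambda x_{s,i}+o\rfloor,\qquad c_s=\Big(a_s,\ \sum_{i=1}^N(z^i\bmod p)\,\xi_{s,i}\Big),$$
with $\operatorname{sign}0=1$. For a horizon $K$ chosen below, call the seed *bad* at time $t$ if one of the following happens:

- $|u_s-\zeta|<1/(2p)$ for some $s\in(t-K,t]$;
- some $\Lambda x_{s,i}+o$ with $s\in(t-2\tau,t]$ is within $1/(3p)$ of an integer;
- two distinct vectors $\xi_s,\xi_{s'}$ in this last range receive the same label.

Two distinct vectors collide for at most $N$ values of $z$, since their difference defines a nonzero polynomial modulo $p$. The fraction of bad seeds is therefore at most $(K+2\tau N+2\tau^2N)/p$.

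For a good seed, a threshold node supplies $a_s$ accurately during the last $K$ steps. Feed it to the separating network, used as a layer. By contraction, this layer is within $1/(6\Lambda p)$ of $x_s$ on $(t-2\tau,t]$, provided $K$ is a suitable polynomial in $\tau$ times $\log p$. The labels are then computed correctly and satisfy (8).

Choose a polynomial $p\ge20/\delta$ for which the bad fraction is at most $\delta/20$. For each delay $k$, each copy ends in one node. It lies in $[-1,1]$, and for good seeds it is within $\delta/20$ of $a_{t-k}$. The mean of $\operatorname{sign}(u-\zeta)$ over $\zeta$ is within $1/p$ of $u$. So the mean of these nodes is within $\delta/4$ of $u_{t-k}$.

The stack has a bounded lag $\ell_0$, so it supplies all the required delays from $\ell_0$ on. Smaller delays come from a chain of $\ell_0$ layers, each approximating the identity on $[-1,1]$ by Lemma 1. A node with constant state provides the constant terms in the readouts. Lemma 5 concludes the proof. ∎

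### 4.5. Proof of Theorem 2

**A convex formulation.** The directed states have norm at most $2R^2$. Hence, for a polynomial $\tau$, the output $\tilde\omega^{\mathsf T}\tilde x_t$ is within $\delta/10$ of the output $F(u_{t-\tau+1},\dots,u_t)$ of a run of $\tau$ steps started at zero. The function $F$ has a polynomial Lipschitz constant.

For a window $v\in[-2,2]^\tau$, the $\tau$ states of this run form the solution $X^*\in\mathbb R^N$ of
$$X=\tilde S(AX+h).$$
Here $N$ is polynomial, $A$ is block subdiagonal with $\|A\|\le1-1/R$, and $h$ is affine in $v$.

Write $Y=AX+h$. Let $\mathcal G$ be a grid of mesh $\rho/\sqrt N$ covering all possible values of the $Y_i^*$. Define
$$\Psi(X)=\sum_i\max_{\xi\in\mathcal G}\big[(X_i-\tilde S(\xi))^2-(Y_i-\xi)^2\big]=\|X\|^2-\|Y\|^2+\sum_i\max_{\xi\in\mathcal G}l_\xi(X_i,Y_i),$$
where the $l_\xi$ are affine. Since $\tilde S$ is $1$-Lipschitz, $\Psi(X^*)\le0$. Choosing each $\xi$ nearest to $Y_i^*$, and writing $D=\|X-X^*\|$, gives
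$$\Psi(X)\ge(D-\rho)_+^2-\big((1-1/R)D+\rho\big)^2\ge D^2/R-4D\rho-\rho^2. \tag{9}$$

Introduce variables $w_i\in\mathbb R$ and $s_{i\xi}\ge0$, and the quadratic function
$$\mathcal E=\|X\|^2-\|Y\|^2+\sum_iw_i+\Lambda\sum_{i,\xi}\big(w_i-l_\xi(X_i,Y_i)-s_{i\xi}\big)^2+\frac{\|w\|^2+\|s\|^2}{\Lambda}.$$
Let $z^*$ be the point with $X=X^*$, $w_i=\max_\xi l_\xi$ and $s_{i\xi}=w_i-l_\xi$. Restrict the variables to a box of polynomial size, independent of $\Lambda$, that imposes $s\ge0$ and contains $z^*$ for every $v$. Then $\mathcal E(z^*)$ is at most a polynomial divided by $\Lambda$. Since $\Lambda e^2-|e|\ge-1/(4\Lambda)$, we also have on the box
$$\Psi(X)\le\mathcal E+N/(4\Lambda).$$

Choose $\rho$, and then $\Lambda$. By (9), every point of the box with $\mathcal E\le\mathcal E(z^*)+1/\Lambda$ gives $X^*$, and hence $F(v)$, to any prescribed inverse polynomial accuracy.

**An undirected solver.** Rescale the box onto $[-\theta,\theta]^{N'}$. The Hessian of $\mathcal E$ does not depend on $v$, and its eigenvalues lie between an inverse polynomial and a polynomial. The gradient is affine in $(z,v)$. For a small inverse polynomial $\epsilon$, the iteration
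$$z\mapsto S\big(z-\epsilon\nabla\mathcal E(z)\big)$$
is therefore a valid layer of a stack, with input $v$.

At its fixed point, write $z=S(y)$ with $y=z-\epsilon\nabla\mathcal E(z)$. Convexity gives
$$\mathcal E(z)+\frac1\epsilon\sum_i(y_i-z_i)(z_i-z_i^*)\le\mathcal E(z^*).$$
If $y_i\ne z_i$, then $|z_i|\ge\theta$ and $y_i-z_i$ has the sign of $z_i$. By Assumption 2, each term of the sum is thus at least $(|z_i|-\theta)_+^{C_0+1}/C_0$.

So $\mathcal E(z)\le\mathcal E(z^*)$, and the distance from $z$ to the box is at most a polynomial times $\epsilon^{1/(C_0+1)}$. For a suitable inverse polynomial $\epsilon$, the projection of $z$ onto the box satisfies $\mathcal E\le\mathcal E(z^*)+1/\Lambda$.

Consequently, if $v$ is held for a polynomial number $K$ of steps, an affine function of the layer is within $\delta/10$ of $F(v)$, whatever the initial state. We divide this output by a polynomial constant so that it always lies in $[-1,1]$.

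**Scheduling.** The network of Theorem 1, used as a first layer, supplies the last $K+\tau$ inputs to any inverse polynomial accuracy. For each seed $(o,z)$, proceed as in Section 4.4. Round the inputs on a fine grid with offset $o$, obtaining windows $v_s$ of length $\tau$, and hash $v_s$ to a label $c_s$. The grid is chosen so that rounding changes $F$ by at most $\delta/10$.

Fix $t$. By the same count as before, all but an arbitrarily small inverse polynomial fraction of the seeds have no near tie and no collision among the windows $v_s$ with $s\in[t-2K,t]$.

Each label has its own solver. At time $s$, the $k$-th input of the solver is the sum of all grid values $\xi$ such that its label occurred with $k$-th window entry $\xi$ during $[s-K,s]$. This is computed from ages. For a good seed, the solver of $c_{t-K}$ receives $v_{t-K}$ throughout $[t-K,t]$, and so has converged by time $t$.

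The label $c_{t-K}$ is recomputed from the delay line. Subtract $3$ from the outputs of all the other solvers. Then apply Lemma 1 with a function that is the identity on $[-1,1]$ and vanishes below $-2$. Sum over the solvers, and clip to $[-1,1]$ by Lemma 1 again.

The result is bounded for every seed and accurate for good seeds. Averaging over the seeds and undoing the normalization gives $\tilde\omega^{\mathsf T}\tilde x_{t-K}$ to within $2\delta/5$, after a bounded further lag. The stack has bounded depth, so Lemma 5 applies. ∎

## 5. REFERENCES

[1] H. Jaeger, "The 'echo state' approach to analysing and training recurrent neural networks," GMD Report 148, 2001.

[2] H. Jaeger, "Short term memory in echo state networks," GMD Report 152, 2001.

[3] R. Couillet, G. Wainrib, H. Sevi, and H. Tiomoko Ali, "Training performance of echo state neural networks," in *IEEE Statistical Signal Processing Workshop*, 2016.

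[4] R. Couillet, G. Wainrib, H. Sevi, and H. Tiomoko Ali, "The asymptotic performance of linear echo state neural networks," *Journal of Machine Learning Research*, vol. 17, 2016.

[5] S. K. Rathor, M. Ziegler, and J. Schumacher, "Asymmetrically connected reservoir networks learn better," *Physical Review E*, vol. 111, 2025.

[6] B. Beckermann, "The condition number of real Vandermonde, Krylov and positive definite Hankel matrices," *Numerische Mathematik*, vol. 85, 2000.

[7] Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, and N. Cohen, "Provable benefits of complex parameterizations for structured state space models," in *NeurIPS*, 2024.

[8] L. Grigoryeva and J.-P. Ortega, "Echo state networks are universal," *Neural Networks*, vol. 108, 2018.

[9] X. Xie and H. S. Seung, "Equivalence of backpropagation and contrastive Hebbian learning in a layered network," *Neural Computation*, vol. 15, 2003.

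[10] B. Scellier and S. Mishra, "A universal approximation theorem for nonlinear resistive networks," arXiv:2312.15063.

[11] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation*, vol. 8, 1996.

[12] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Computation*, vol. 15, 2003.

[13] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory and Dynamical Systems*, vol. 2, 1982.

[14] J. M. Robson, "Separating strings with small automata," *Information Processing Letters*, vol. 30, 1989.

[15] R. M. Karp and M. O. Rabin, "Efficient randomized pattern-matching algorithms," *IBM Journal of Research and Development*, vol. 31, 1987.

[16] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, 1988.

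[17] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, "Euclidean contractivity of neural networks with symmetric weights," arXiv:2302.13452.

[18] B. de Vries and J. C. Principe, "The gamma model: a new neural model for temporal processing," *Neural Networks*, vol. 5, 1992.

[19] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Mathematics of Control, Signals and Systems*, vol. 2, 1989.

[20] R. C. Lyndon and M.-P. Schützenberger, "The equation $a^M=b^Nc^P$ in a free group," *Michigan Mathematical Journal*, vol. 9, 1962.
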